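# A Short Convergence Proof for Model-free LQG Control with Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naha and Dey showed that a natural policy gradient (NPG) actor, driven by a temporal difference (TD(0)) critic, contracts the optimality gap of a chance-constrained linear–quadratic Gaussian (LQG) Lagrangian with high probability. We give a short, self-contained proof of this theorem and of the critic theorem on which it rests. For the actor, one quadratic identity, applied directly to the inexact step, yields both stability and contraction. Coercivity, smoothness and comparison with the exact step are not needed. For the critic, we add a deterministic positive term to the squared error, take logarithms, and apply the scalar Azuma–Hoeffding inequality once. The argument also lowers the critic's sample bound and removes the boundedness assumptions on the actor's samples.

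## I. INTRODUCTION

An LQG controller minimises an average quadratic cost, which by itself does not limit how often the state enters an unsafe region. A chance constraint imposes such a limit. When the plant is unknown, the constraint can be moved into a Lagrangian, and the feedback gain can be learned by an actor–critic (AC) method. One must then show that the learned gains keep the loop stable and improve at a linear rate, although every update is computed from noisy data.

Naha and Dey [1] address this question in two theorems. Their Theorem 1 bounds the number of samples that the critic needs. Their Theorem 2, the main result, turns the accuracy of the critic into a contraction for the actor. We reprove both, so that no part of the work is left to a citation.

### A. Related work

#### 1) Concentration of the critic

The noise in TD(0) grows with the iterate, and the iterate has no uniform bound. The proof in [1] defers this difficulty to Dalal et al. [2], who compare the iterates with a differential equation and decompose the failure event by exit times. Other approaches improve a worst-case bound repeatedly [3] or estimate moments of random matrix products [4].

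The most elementary treatment known to us is that of Chandak [5]. It uses an auxiliary averaged-noise sequence, an induction over good events, and a union bound over times and coordinates. It covers general norms and all times at once, but requires a sufficiently large step-size numerator.

From [2] we keep the idea of bounding the first few iterates deterministically. Taking logarithms to handle multiplicative noise is a classical device in stochastic stability [6].

#### 2) Convergence of the actor

The cost-difference formula used below, and the bound on the optimality gap that follows from it, are due to Fazel et al. [7]. We rederive both. Using the current value matrix to certify the next gain goes back to policy iteration [8]; see [9] for the exact NPG step.

With an inexact critic, [10] and [1] first analyse the exact step and then bound its distance from the actual one. The recent analysis of the plain stochastic policy gradient in [11] rests on local smoothness and gradient dominance. Closest to our Lemma 1 is the work of Cui et al. [12], who prove input-to-state stability of perturbed NPG iterations for a continuous-time plant. Splitting an inexact descent step into a squared gradient and a squared error is standard, and is also used there.

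### B. Our Approach and Contributions

1. We analyse the inexact actor step directly. Its error is absorbed into the state weight in a matrix inequality, and that inequality gives stability and descent together. This replaces Lemmas 2–5 of [1] and the perturbation argument that follows them.
2. We prove the critic bound with a single scalar martingale whose increments are bounded on every sample path. There are no auxiliary iterates, stopping times, good events or matrix products.

Apart from linear algebra and the basic theory of Lyapunov and Riccati equations, we use only the inequalities of Chebyshev and Azuma–Hoeffding.

### C. Organisation

Sections II and III describe the problem and the algorithm. Section IV states the results, and Section V concludes. The proofs are in the appendices.

### D. Notations

| Symbol | Description |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
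| $\sigma_{\min}(\cdot)$ | Smallest singular value |
| $X\preceq Y$, $X\prec Y$ | $Y-X$ is positive semidefinite; positive definite |
| $C$ | A problem-dependent constant that may change between occurrences |

## II. PROBLEM FORMULATION

As in [1, Sec. IV-B], the plant and the policy are

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=-Kx_k+\sigma_k .$$

The noises $w_k\sim\mathcal N(0,\Sigma_w)$ and $\sigma_k\sim\mathcal N(0,\Sigma_\sigma)$ are all independent, with $\Sigma_w,\Sigma_\sigma\succ0$. Put $A_K=A-BK$ and $W=\Sigma_w+B\Sigma_\sigma B^\top$. Let $\mathcal K$ be the set of gains for which $A_K$ has spectral radius below one.

For $K\in\mathcal K$, the stationary state covariance solves $\Sigma_K=W+A_K\Sigma_KA_K^\top$. Hence, for every symmetric $X$,

$$\operatorname{tr}\big(\Sigma_K(X-A_K^\top XA_K)\big)=\operatorname{tr}(XW).\tag{1}$$

The cost $J(K)$ is the stationary mean of $x^\top Qx+u^\top Ru$, where $Q,R\succ0$. The chance constraint bounds a tail probability of the Gaussian variable $q^\top x$, so it takes the form $q^\top\Sigma_Kq\le\epsilon_\delta$. For a fixed $\lambda\ge0$, the Lagrangian in [1, Thm. 2] is

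$$\mathcal L(K,\lambda)=J(K)+\lambda(q^\top\Sigma_Kq-\epsilon_\delta).$$

Let $\widetilde Q=Q+\lambda qq^\top$, and let $P_K\succ0$ solve $P_K=\widetilde Q+K^\top RK+A_K^\top P_KA_K$. Up to a constant independent of $K$, the Lagrangian equals

$$f(K)=\operatorname{tr}\big((\widetilde Q+K^\top RK)\Sigma_K\big)=\operatorname{tr}(P_KW).\tag{2}$$

Let $K^*$ be its minimiser, the Riccati gain for $(\widetilde Q,R)$. The optimality gap is

$$\Delta(K)=\mathcal L(K,\lambda)-\mathcal L(K^*,\lambda)=f(K)-f(K^*).$$

Fix any $K_0\in\mathcal K$. Write $f_0=f(K_0)$, $\Delta_0=\Delta(K_0)$ and $\mathcal K_0=\{K\in\mathcal K:f(K)\le f_0\}$. By (2), every $K\in\mathcal K_0$ satisfies

$$W\preceq\Sigma_K\preceq\frac{f_0}{\sigma_{\min}(\widetilde Q)}I,\qquad K^\top RK\preceq P_K\preceq\frac{f_0}{\sigma_{\min}(W)}I.\tag{3}$$

### A. Reward Structure

The reward $r=-x^\top\widetilde Qx-u^\top Ru+\lambda\epsilon_\delta$ has stationary mean $\mathcal R=-\mathcal L(K,\lambda)$. This is the reward relevant to [1, Thm. 2], whose proof identifies the policy gradient with that of $\mathcal L$. The indicator reward used in the simulations of [1] is not considered here.

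Define $S_K=R+B^\top P_KB$ and $E_K=S_KK-B^\top P_KA$. Substituting $u=-Kx+\sigma$ and expanding gives the identity on which the actor analysis rests:

$$x^\top\widetilde Qx+u^\top Ru+(Ax+Bu)^\top P_K(Ax+Bu)=x^\top P_Kx-2\sigma^\top E_Kx+\sigma^\top S_K\sigma.\tag{4}$$

The action-value function $\mathcal Q_K(x,u)$ is a constant $b_K$ minus either side of (4). Indeed, averaging (4) over $\sigma$ leaves $x^\top P_Kx$ plus a constant, which gives the Bellman equation

$$\mathcal Q_K(x,u)=r-\mathcal R+\mathbb E[\mathcal Q_K(x',u')\mid x,u].\tag{5}$$

Here $(x',u')$ is the next state–action pair. We allow either $b_K=0$ or the choice in [1], for which $\mathcal Q_K$ has stationary mean zero. Both are bounded on $\mathcal K_0$ by (3).

## III. THE AC METHOD

We adopt the sampling model of [1]. Given the earlier actor iterations, the transitions in each batch are independent and identically distributed (iid), with the stationary law of the current policy. Probabilities concerning one actor iteration are conditional on the earlier ones.

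The critic is $\hat{\mathcal Q}(x,u)=z(x,u)^\top\phi$ for a feature map $z$. Write $z_l,z_l'$ for the features at the two ends of the $l$-th transition. For a constant $c_\alpha>0$ and $l\ge1$, the updates are

$$\hat{\mathcal R}_l=\hat{\mathcal R}_{l-1}+\frac{c_\alpha}{l}(r_l-\hat{\mathcal R}_{l-1}),\qquad
\phi_l=\phi_{l-1}+\frac1l\big(r_l-\hat{\mathcal R}_{l-1}+(z_l'-z_l)^\top\phi_{l-1}\big)z_l.\tag{6}$$

With $\Phi_l=(\hat{\mathcal R}_l,\phi_l)$ and a fixed $\Phi_0$, this reads

$$\Phi_l=\Phi_{l-1}+\frac{y_l-H_l\Phi_{l-1}}{l},\qquad
H_l=\begin{bmatrix}c_\alpha&0\\ z_l&z_l(z_l-z_l')^\top\end{bmatrix},\quad
y_l=\begin{bmatrix}c_\alpha r_l\\ r_lz_l\end{bmatrix}.$$

The actor uses the score $\psi=\nabla_K\log\pi_K(u\mid x)=-\Sigma_\sigma^{-1}\sigma x^\top$ of the policy $\pi_K$, and $N$ samples:

$$K_{j+1}=K_j+\alpha_j\hat F^{-1}\hat G,\qquad \hat G=\frac1N\sum_{k=1}^N\hat{\mathcal Q}(x_k,u_k)\psi_k.\tag{7}$$

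Two versions of the linear operator $\hat F$ occur in [1]. A matrix $\Gamma$ lets us treat them together.

- The algorithm there uses the empirical Fisher operator $\hat F[D]=\frac1N\sum_k\operatorname{tr}(\psi_k^\top D)\psi_k$. In this case set $\Gamma=\Sigma_\sigma$.
- The proof there uses $\hat F[D]=D\hat\Sigma$, where $\hat\Sigma$ averages $xx^\top$ over at least $N$ samples. In this case set $\Gamma=I$.

Since $x$ and $\sigma$ are independent, in both cases the mean of $\hat F$ is $F[D]=\Gamma^{-1}D\Sigma_K$.

## IV. ANALYTICAL RESULTS

### A. Critic Convergence Analysis

Let $H=\mathbb EH_l$ and, when $H$ is invertible, $\Phi^*=(\mathcal R,\phi^*)=H^{-1}\mathbb Ey_l$. The first theorem applies to any iid triples $(z_l,z_l',r_l)$.

**Assumption 1.** $\|z_l\|,\|z_l'\|\le\frac12$ and $|r_l|\le1$.

**Theorem 1.** *Let Assumption 1 hold, and let $\rho>0$ be smaller than the real part of every eigenvalue of $H$. There is a constant $C$ such that, for all $\epsilon,\delta_c\in(0,1)$ and $m=\lceil\ln(1/\delta_c)\rceil$,*

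$$\mathbb P\{\|\Phi_n-\Phi^*\|\le\epsilon\}\ge1-\delta_c\quad\text{for all }n\ge L_c:=C\max\big\{\epsilon^{-1/\rho}m^{1+1/(2\rho)},\ \epsilon^{-2}m\big\}.$$

*Proof.* See Appendix A.

**Remark 1.** The bound in [1, Thm. 1] is $\tilde O(\max\{(m/\epsilon)^{1+1/\rho},\,m^3/\epsilon^2\})$, which Theorem 1 implies. The mean matrix displayed in [1] omits the block $\mathbb Ez$. That block does not affect the eigenvalues, but it must be kept for $\Phi^*$ to be the limit of (6).

**Remark 2.** By stationarity, $v^\top\mathbb E[z(z-z')^\top]v=\frac12\mathbb E(v^\top z-v^\top z')^2$. In our model $(x,u,x',u')$ has a positive density, so this vanishes only if $v^\top z$ is constant almost everywhere. An admissible $\rho$ therefore exists whenever no nontrivial combination of the features is constant. This is the usual condition of [13].

Call a critic **$\eta$-accurate** at $K$ if, for all $(x,u)$,

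$$|\hat{\mathcal Q}(x,u)-\mathcal Q_K(x,u)|\le\eta\,\omega(x,u),\qquad \omega=1+\|x\|^2+\|u\|^2.\tag{8}$$

Suppose, as in [1], that $|z^\top\phi^*-\mathcal Q_K|\le M_Q$ and $\|z\|\le\frac12$. Then the event in Theorem 1 gives $|\hat{\mathcal Q}-\mathcal Q_K|\le M_Q+\epsilon/2$. This uniform bound is the critic hypothesis of [1, Thm. 2], and it implies (8) with $\eta=M_Q+\epsilon/2$. The actor analysis needs only (8).

**Remark 3 (Unbounded data).** A quadratic reward does not literally satisfy Assumption 1, but (8) remains attainable. If $H_l$ and $y_l$ merely have finite second moments, Theorem 1 holds with $L_c=C(\epsilon^2\delta_c)^{-\max\{1,1/(2\rho)\}}$; see the end of Appendix A.

Let $z$ consist of the monomials of degree two in $(x,u)$, and take $b_K=0$. Remark 2 applies, and $\mathcal Q_K=z^\top\phi^\circ$ for some $\phi^\circ$. Multiplying (5) by $z$ and averaging shows that $\phi^\circ=\phi^*$. Since $\|z\|\le\omega$, after $L_c$ steps the critic is $\epsilon$-accurate with probability at least $1-\delta_c$.

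### B. Actor Convergence Analysis

In this subsection, constants depend only on the problem data, $\lambda$ and $K_0$. Set

$$\kappa=\frac{2\sigma_{\min}(\Gamma)\sigma_{\min}(R)\sigma_{\min}(W)}{\|\Sigma_{K^*}\|},\qquad
\bar\alpha=\frac{1}{2\|\Gamma\|\big(\|R\|+\|B\|^2f_0/\sigma_{\min}(W)\big)},\qquad
t_0=\frac{\sigma_{\min}(W)}{2\|\Gamma\|}.$$

By (3), we have $\kappa\bar\alpha\le1$, and $2\bar\alpha\|\Gamma\|\|S_K\|\le1$ on $\mathcal K_0$. The first lemma is deterministic.

**Lemma 1 (One inexact step).** *Let $K\in\mathcal K_0$, $0<\alpha\le\bar\alpha$ and $K'=K-2\alpha\Gamma(E_K+\Xi)$. Suppose that the matrix $\Xi$ and the number $c_1$ satisfy*

$$\frac{2f_0\|\Gamma\|}{\sigma_{\min}(\widetilde Q)}\|\Xi\|^2\le c_1\le\kappa\Delta_0 .$$

*Then $K'\in\mathcal K_0$ and $\Delta(K')\le(1-\kappa\alpha)\Delta(K)+c_1\alpha$.*

*Proof.* See Appendix B.

Taking $\Xi=0$ and $c_1=0$ shows that the exact NPG step contracts the gap by the factor $\beta(\alpha)=1-\kappa\alpha$. Write $\Delta_j=\Delta(K_j)$.

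**Theorem 2 (Convergence under approximate NPG).** *There is a constant $c>0$ with the following property. Let $K_j\in\mathcal K_0$, and let the critic be $\eta$-accurate at $K_j$ with probability at least $1-\delta_c$. For any $t\in(0,t_0]$, put*

$$c_1=c(\eta+t)^2,\qquad c_2=\kappa\Delta_0/\bar\alpha,\qquad \delta_K=\delta_c+\frac{c}{Nt^2}.$$

*(a) If $0<\alpha_j\le\bar\alpha$ and $c_1\le\kappa\Delta_0$, then with probability at least $1-\delta_K$ the update (7) is well defined, $K_{j+1}\in\mathcal K_0$, and*

$$\Delta_{j+1}\le(1-\kappa\alpha_j)\Delta_j+c_1\alpha_j.\tag{9}$$

*(b) If*

$$0<\alpha_j<\alpha_j^*:=\sup\{\alpha>0:\ c_1\alpha+c_2\alpha^2<(1-\beta(\alpha))\Delta_j\},\tag{10}$$

*then with probability at least $1-\delta_K$ we have $K_{j+1}\in\mathcal K_0$ and*

$$\mathcal L(K_{j+1},\lambda)-\mathcal L(K^*,\lambda)\le\beta_1\big(\mathcal L(K_j,\lambda)-\mathcal L(K^*,\lambda)\big),$$

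*where $\beta_1=1-\alpha_j(\kappa-c_1/\Delta_j)\in(0,1)$.*

*Proof.* See Appendix C.

**Remark 4.** Part (b) is Theorem 2 of [1], whose statement leaves $c_1,c_2,\beta_1$ and $\delta_K$ as problem-dependent constants. Its further conditions, a burn-in $j\ge N_a$ and a smoothness restriction $\alpha_j<2/(LC_\Sigma)$, are not needed. Neither are the almost sure bounds on the states and gradient samples assumed in its proof. As in that proof, $\delta_K=\delta_c+O(1/N)$ at fixed accuracy. The hypothesis $K_j\in\mathcal K_0$ holds at $j=0$ and is passed on by each successful step.

**Remark 5.** Condition (10) can be met exactly when $\Delta_j>c_1/\kappa$. Part (a) also applies below this level. Suppose that its hypotheses on the critic and the step size hold at every iteration, with a constant step $\alpha$. Iterating (9) shows that, with probability at least $1-j\delta_K$, the gains $K_1,\dots,K_j$ are all stabilising and

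$$\Delta_j\le(1-\kappa\alpha)^j\Delta_0+c_1/\kappa .$$

## V. CONCLUSION

The two convergence theorems of [1] follow from two short estimates. For the critic, shifting the squared error makes the noise bounded relative to it. For the actor, the error of the step costs only a fraction of the state weight, so the current value matrix still certifies stability. Both results use iid sampling and a fixed multiplier, as do the theorems they reprove.

## APPENDIX A: PROOF OF THEOREM 1

We use the Azuma–Hoeffding inequality [14]: if $X_l$ are martingale differences with $|X_l|\le d_l$ for deterministic $d_l$, then

$$\mathbb P\Big\{\sum X_l>\big(2m\sum d_l^2\big)^{1/2}\Big\}\le e^{-m}.$$

Increasing $\rho$ slightly only strengthens the claim, so assume $\rho\ne\frac12$. Put $e_l=\Phi_l-\Phi^*$. It suffices to prove that $\|e_n\|\le C\epsilon$ with probability at least $1-e^{-m}$ whenever

$$m(m/n)^{2\rho}\le\epsilon^2\quad\text{and}\quad m/n\le\epsilon^2.\tag{11}$$

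The theorem then follows on replacing $\epsilon$ by $\epsilon/C$. No constant below depends on $\epsilon$, $m$ or $n$.

**The first $m$ steps.** For $l\ge c_\alpha$, the first update in (6) is a convex combination. Hence $\hat{\mathcal R}_l$ is bounded uniformly in $l$. The second update gives

$$\|\phi_l\|\le\Big(1+\frac1{2l}\Big)\|\phi_{l-1}\|+\frac Cl .$$

So $\|\phi_l\|+2C$ grows by a factor of at most $1+\frac1{2l}$ at step $l$. It follows that $\|e_m\|^2\le Cm$ on every sample path.

**A multiplicative recursion.** All eigenvalues of $H-\rho I$ have positive real part, so some $U\succ0$ solves $(H-\rho I)^\top U+U(H-\rho I)=I$. Write $\langle v,v'\rangle=v^\top Uv'$, and let $|\cdot|$ be the associated norm. Then $\langle v,Hv\rangle\ge\rho|v|^2$.

We have $e_l=e_{l-1}+g_l/l$, where $g_l=y_l-H_l\Phi_{l-1}$. The vector $M_l=g_l+He_{l-1}$ has mean zero given the past, and Assumption 1 gives

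$$|g_l|^2+|M_l|^2\le C(1+|e_{l-1}|^2).\tag{12}$$

Expanding the square,

$$|e_l|^2\le\Big(1-\frac{2\rho}l\Big)|e_{l-1}|^2+\frac2l\langle e_{l-1},M_l\rangle+\frac{|g_l|^2}{l^2}.\tag{13}$$

Now define

$$s_l=\epsilon^2(n/l)^{2\rho},\qquad V_l=|e_l|^2+s_l,\qquad a_l=\frac{\sqrt{1+1/s_l}}{l}.$$

Let $l>m$. Since $V_{l-1}\ge s_l$, we have $1+|e_{l-1}|^2\le l^2a_l^2V_{l-1}$. Also,

$$s_l\le e^{-2\rho/l}s_{l-1}\le\Big(1-\frac{2\rho}l+\frac{2\rho^2}{l^2}\Big)s_{l-1}.$$

Adding this to (13) and using (12) gives

$$V_l\le V_{l-1}\Big(1-\frac{2\rho}l+X_l+Ca_l^2\Big),\qquad X_l=\frac{2\langle e_{l-1},M_l\rangle}{l\,V_{l-1}}.\tag{14}$$

The $X_l$ are martingale differences. Because $|e_{l-1}|\le V_{l-1}^{1/2}$ and $|M_l|\le Cla_lV_{l-1}^{1/2}$, they satisfy $|X_l|\le Ca_l$, however large the iterates are.

**Concentration.** Comparison with an integral, followed by (11), gives

$$\sum_{l=m+1}^na_l^2\le\frac1m+\frac{1}{\epsilon^2n^{2\rho}}\sum_{l=m+1}^nl^{2\rho-2}
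\le\frac1m\Big(1+\frac{C}{\epsilon^2}\Big(\frac mn\Big)^{\min\{2\rho,1\}}\Big)\le\frac Cm.\tag{15}$$

By Azuma–Hoeffding, $\sum_{l=m+1}^nX_l\le C$ with probability at least $1-e^{-m}$. On this event, iterate (14) using $1+x\le e^x$ and $\sum_{l=m+1}^n1/l\ge\ln\frac n{2m}$. We obtain

$$|e_n|^2\le V_n\le C(m/n)^{2\rho}V_m\le C\big(m(m/n)^{2\rho}+\epsilon^2\big)\le C\epsilon^2 .$$

The norms $|\cdot|$ and $\|\cdot\|$ are equivalent, so the theorem follows. ∎

**The variant in Remark 3.** With finite second moments, (12) holds in conditional expectation, and $\mathbb E|e_1|^2\le C$. Take $m=1$. Taking expectations in (13) replaces (14) by

$$\mathbb EV_l\le\big(1-2\rho/l+Ca_l^2\big)\,\mathbb EV_{l-1}.$$

By (15), $\mathbb E\|e_n\|^2\le C\epsilon^2$ under (11). Replace $\epsilon^2$ by $\epsilon^2\delta_c/C$ and apply Chebyshev's inequality. ∎

## APPENDIX B: PROOF OF LEMMA 1

Write $P,S,E$ for $P_K,S_K,E_K$. For any matrix $D$, setting $\sigma=Dx$ in (4) gives

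$$\widetilde Q+(K-D)^\top R(K-D)+A_{K-D}^\top PA_{K-D}-P=T(D),\tag{16}$$

where $T(D)=D^\top SD-D^\top E-E^\top D$. If $K-D\in\mathcal K$, then (1) and (2) turn this into

$$f(K-D)-f(K)=\operatorname{tr}\big(\Sigma_{K-D}T(D)\big).\tag{17}$$

Completing the square gives $T(D)\succeq-E^\top S^{-1}E$, and $S\succeq R$. Hence (17) with $D=K-K^*$ yields

$$\Delta(K)\le\frac{\|\Sigma_{K^*}\|}{\sigma_{\min}(R)}\|E\|_F^2.\tag{18}$$

Now take the actual step $D=2\alpha\Gamma\hat E$, where $\hat E=E+\Xi$. Put $\nu=c_1/f_0$. The hypotheses give $2\alpha\Gamma S\Gamma\preceq\Gamma$ and $2\Xi^\top\Gamma\Xi\preceq\nu\widetilde Q$. Therefore

$$\begin{aligned}
T(D)&\preceq2\alpha\big(\hat E^\top\Gamma\hat E-\hat E^\top\Gamma E-E^\top\Gamma\hat E\big)\\
&=2\alpha\big(\Xi^\top\Gamma\Xi-E^\top\Gamma E\big)\ \preceq\ \alpha\nu\widetilde Q-2\alpha E^\top\Gamma E.
\end{aligned}\tag{19}$$

**Stability.** We have $\alpha\nu\le\kappa\bar\alpha\Delta_0/f_0<1$. By (16) and (19),

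$$P-A_{K'}^\top PA_{K'}\succeq(1-\alpha\nu)\widetilde Q\succ0 .$$

Since $P\succ0$, Lyapunov's criterion gives $K'\in\mathcal K$.

**Descent.** We may now insert (19) into (17). Using $\operatorname{tr}(\Sigma_{K'}\widetilde Q)\le f(K')$, $\Sigma_{K'}\succeq W$ and (18), we get

$$\Delta(K')-\Delta(K)\le\alpha\nu f(K')-\kappa\alpha\Delta(K).$$

As $f(K')=f_0+\Delta(K')-\Delta_0$, this reads

$$\Delta(K')\le\big[(1-\kappa\alpha)\Delta(K)+c_1\alpha\big]+\alpha\nu\big(\Delta(K')-\Delta_0\big).\tag{20}$$

The square bracket is at most $\Delta_0$, because $\kappa\alpha\le1$, $\Delta(K)\le\Delta_0$ and $c_1\le\kappa\Delta_0$. Thus $(1-\alpha\nu)(\Delta(K')-\Delta_0)\le0$, and so $K'\in\mathcal K_0$. The last term of (20) is then nonpositive and can be dropped. ∎

## APPENDIX C: PROOF OF THEOREM 2

Write $K=K_j$. The score $\psi$ is odd in $\sigma$, so only the cross term of (4) contributes to $G=\mathbb E[\mathcal Q_K\psi]$. Hence

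$$G=-2E_K\Sigma_K,\qquad F^{-1}G=-2\Gamma E_K .$$

Consider three sample means: $\hat F$, the average of $\mathcal Q_K\psi$, and the average of $\omega\|\psi\|_F$. Their summands are bounded by polynomials in the Gaussian vector $(x,\sigma)$. By (3), the second moments of these summands are bounded uniformly on $\mathcal K_0$. By Chebyshev's inequality, with probability at least $1-C/(Nt^2)$, all three means lie within $t$ of their expectations in the Frobenius norm.

Suppose that this happens and that the critic is $\eta$-accurate. For $c$ large enough, the two events hold together with probability at least $1-\delta_K$. By (8),

$$\|\hat G-G\|_F\le\eta\big(\mathbb E[\omega\|\psi\|_F]+t\big)+t\le C(\eta+t).$$

The eigenvalues of the self-adjoint operator $F$ are at least $2t_0$. So $\hat F$ is invertible, with $\|\hat F^{-1}\|\le1/t_0$. Moreover,

$$\hat F^{-1}\hat G-F^{-1}G=\hat F^{-1}\big[(\hat G-G)-(\hat F-F)F^{-1}G\big],$$

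and $F^{-1}G$ is bounded on $\mathcal K_0$ by (3). It follows that

$$\hat F^{-1}\hat G=-2\Gamma(E_K+\Xi),\qquad\|\Xi\|\le C(\eta+t).$$

For $c$ large enough, Lemma 1 applies with $c_1=c(\eta+t)^2$. This proves (a).

For (b), condition (10) says that $c_1+c_2\alpha_j<\kappa\Delta_j$. Since $\Delta_j\le\Delta_0$, it implies both $c_1<\kappa\Delta_0$ and $\alpha_j<\bar\alpha$. So (a) applies, and the right side of (9) equals $\beta_1\Delta_j$. Finally, $0<c_1<\kappa\Delta_j$ and $\kappa\alpha_j\le1$ give $0<\beta_1<1$. ∎
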